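# Lower Bounds with Predictions for Online Bounded Allocation near Optimal Robustness and Ad-Auctions near Perfect Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Kevi and Nguyễn designed algorithms with predictions for the fractional Online Bounded Allocation and Online Ad-Auctions problems, and asked for lower bounds. We prove a lower bound for each problem at one end of its consistency–robustness trade-off, as a function of the maximum number $d$ of buyers per item. We match both bounds asymptotically with fractional algorithms that know $d$.

For Online Bounded Allocation, the best robustness is $C(d)=1-(1-1/d)^d$. For fixed $d$ and $\varepsilon\to0$, the best consistency at robustness $C(d)-\varepsilon$ is $C(d)+(\sigma_d+o(1))\varepsilon$, where $\sigma_d=(e+O(1/d))(d/2)^{d-1}$.

For Online Ad-Auctions and $0<\eta\le10^{-4}$, the best robustness at consistency $1-\eta$ is $2\sqrt\eta-\eta\ln\min\{d,\eta^{-1/4}\}\pm O(\eta)$, uniformly in $2\le d\le\infty$.

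## 1. Introduction

Online matching models markets in which items must be assigned to buyers as they arrive, with internet advertising as the main example. The best competitive ratio is $1-1/e$, both for bipartite matching (Karp et al., 1990) and for Ad-Auctions with small bids (Mehta et al., 2007). Structure in the input can raise this ratio. If each item has a single price and interests at most $d$ buyers, the optimal fractional ratio is
$$C(d)=1-(1-1/d)^d$$
(Buchbinder et al., 2007; Azar et al., 2017).

Predictions offer another way past the worst case (Lykouris and Vassilvitskii, 2018). Kevi and Nguyễn (2023) combined the two in a model where an oracle suggests a buyer for every item. They left two questions: how tight their guarantees are, and what can be done when the confidence in the oracle changes over time. In this paper, we prove lower bounds and use a changing confidence to match them asymptotically.

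### 1.1 Model and Problems

**Online Bounded Allocation.** Each buyer $i$ has a known budget $B_i$. Item $j$ arrives with a price $b_j$, a set $S_j$ of at most $d$ interested buyers, and a prediction $\mathrm{pred}(j)\in S_j\cup\{0\}$, where $0$ means "do not sell". The algorithm irrevocably divides the item among $S_j$ and maximizes its revenue subject to the budgets.

**Online Ad-Auctions.** Here buyer $i$ has its own bid $b_{ij}\ge0$ for item $j$. At most $d$ bids per item are positive, and $d=\infty$ is the unrestricted problem.

**Learning augmented algorithms.** Let $\mathcal A$, $\mathcal P$ and $\mathcal O$ be the revenues of the algorithm, the prediction and the fractional optimum, with $\mathcal P=0$ for an infeasible prediction. An algorithm is *$c$-consistent* if $\mathcal A\ge c\mathcal P$ on every instance, and *$R$-robust* if $\mathcal A\ge R\mathcal O$ on every instance.

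Algorithms are fractional and know $d$, and we do not restrict their running time. Replacing a randomized algorithm by its expected allocation makes it deterministic, so our lower bounds also hold against randomization. They hold for small bids too, since each item can be cut into identical small copies. We write $x^+=\max\{x,0\}$.

### 1.2 Our Approach and Contributions

In Section 2, we study Online Bounded Allocation near its optimal robustness. Let $c_d(\varepsilon)$ be the supremum of the consistencies of $(C(d)-\varepsilon)$-robust algorithms. We show that the rate at which robustness can be exchanged for consistency is
$$\sigma_d:=\lim_{\varepsilon\downarrow0}\frac{c_d(\varepsilon)-C(d)}{\varepsilon}=\bigl(e+O(1/d)\bigr)\Bigl(\frac d2\Bigr)^{d-1}.$$
For example, $80\le\sigma_5\le112$. Averaging a $C(d)$-robust algorithm with a $1$-consistent, $1/2$-robust one guarantees a rate below $3$. The consistency proved by Kevi and Nguyễn exceeds $C(d)$ only after a constant loss of robustness. Our algorithm places small bets on the prediction and reinvests the winnings once they are certain.

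In Section 3, we study Online Ad-Auctions near perfect consistency. Let $R_d(\eta)$ be the supremum of the robustness of $(1-\eta)$-consistent algorithms, and let $M=\min\{d,\eta^{-1/4}\}$. For $2\le d\le\infty$ and $0<\eta\le10^{-4}$, we prove
$$2\sqrt\eta-\eta(\ln M+13)\le R_d(\eta)\le2\sqrt\eta-\eta(\ln M-7).$$
Kevi and Nguyễn obtain robustness $1-e^{-\eta}\le\eta$. The logarithm arises because an algorithm must sell a little to low bidders, in case the optimum later turns to them. This costs about the same at each of $\ln M$ scales of bids.

### 1.3 Related work

Ad-Auctions with advice were studied by Mahdian et al. (2012), Spaeh and Ene (2023) and Choo et al. (2025). The best guarantee we know of is due to Lindermayr et al. (2026), who obtain consistency $1+R+\ln(1-R)$ at robustness $R$. At consistency $1-\eta$, this gives robustness at most $\sqrt{2\eta}$. Our algorithm improves on it for all $\eta\le10^{-4}$.

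Jin and Ma (2022) determined the exact trade-off when items arrive in two batches, which implies $R_\infty(\eta)\le2\sqrt\eta-\eta$. Our lower bound is stronger once $M>e^8$. Choo et al. (2025) give an impossibility result for unbounded degree and robustness in $[1/2,1-1/e]$. Our two regimes lie on either side of this interval.

We borrow several ideas. Section 2 builds on the levels and dual solution of Buchbinder et al. (2007) and on the elimination instance of Azar et al. (2017). Continuing one input in different ways to test consistency and robustness follows Jin and Ma and Choo et al. The basic item of Section 3, which is predicted to a low bidder, comes from Jin and Ma. Reserving part of each budget, and filling buyers to a threshold before following the oracle, both appear in Kevi and Nguyễn.

## 2. A Lower Bound and an Algorithm for Online Bounded Allocation

Recall that every item has one price and at most $d$ interested buyers. We fix $d\ge2$ and put
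$$\theta=1-\frac1d,\qquad \Lambda=\frac{d+1}2,\qquad \mu=\frac{d^2}{2(d-1)}.$$

**Instance.** There are $n=d^d$ buyers and $n$ items, and all budgets and prices are $1$. The *load* $x_i$ of a buyer is the amount it has bought, where we also charge any unsold part of an item to one interested buyer. Hence $\mathcal A\le n-\sum_i(x_i-1)^+$ at the end. We call this sum the *excess*.

An *$r$-elimination* of a set $U$ of buyers repeats the following $r$ times: partition the remaining buyers into groups of size $d$, release one item per group, and remove the least loaded buyer of each group. Each survivor then receives a private item.

These items can be perfectly matched to $U$. Each repetition raises the average load of the remaining buyers by at least $1/d$. So if $U$ starts with average load $w$, its survivors have excess at least
$$\theta^r|U|\,(w+r/d).\tag{1}$$

**Lemma 1.** *If an algorithm is $(C(d)-\varepsilon)$-robust and $c$-consistent, then $c\le C(d)+\frac d2\cdot\frac{\mu^{d-1}-1}{\mu-1}\,\varepsilon$.*

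*Proof.* Let $U_0$ contain all buyers. In round $k=1,\dots,d-1$, partition $U_{k-1}$ into groups of size $d$ and release one item per group, predicted to an arbitrary member. Let $U_k$ consist of the members that were not predicted.

Write the average load of $U_k$ after round $k$ as $k/d-\delta_k$, with $\delta_0=0$. Counting the total load of $U_{k-1}$ shows that the buyers predicted in round $k$ have average load $k/d+(d-1)\delta_k-d\delta_{k-1}$.

After round $k$, the adversary may end the input as follows, using prediction $0$ from then on.

1. Remove the least loaded non-predicted member of each group of round $k$.
2. Apply a $(d-1-k)$-elimination to the $\theta^kn/(d-1)$ buyers predicted in round $k$.
3. Apply a $(d-k)$-elimination to the remaining $(d-2)\theta^kn/(d-1)$ buyers of $U_k$.

The choice $n=d^d$ makes all partitions possible. We have $\mathcal O=n$, because the items of round $k$ can go to the buyers removed in step 1, and earlier items to their predicted buyers. By (1), the excess divided by $n$ is at least
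$$\frac{\theta^{d-1}}{d-1}\Bigl[\theta+(d-1)\delta_k-d\delta_{k-1}+\theta(d-2)(1-\delta_k)\Bigr]
=\theta^d+\frac{\theta^{d-1}}{d-1}\bigl(2\theta\delta_k-d\delta_{k-1}\bigr).$$
Robustness bounds this by $\theta^d+\varepsilon$. With $z_k=\theta^{d-1}\delta_k$, we get $z_k\le\mu z_{k-1}+d\varepsilon/2$.

Alternatively, the adversary plays all $d-1$ rounds and gives each buyer of $U_{d-1}$ a private item predicted to that buyer. Then $\mathcal P=n$, and (1) with $r=0$ gives $c\le C(d)+z_{d-1}$. Solving the recurrence proves the lemma. ∎

**Formulation.** For the algorithm, item $j$ is sold continuously over a time interval of length $b_j$. At moment $t$, let $S(t)$ be the interested set and $p(t)$ the predicted buyer.

Each budget is divided into *buckets* $1,\dots,d$ of size $B_i/d$. The *level* of a moment is the smallest $k$ such that bucket $k$ of some buyer in $S(t)$ is not full. These buyers are *active*, and $a(t)$ is their number. If there is no such $k$, the moment is *unsold*.

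The algorithm maintains the following quantities, taken over the moments so far.

- $T_k$ is the duration of the level-$k$ moments.
- $P_{ik}$ is the duration of the level-$k$ moments predicted to $i$.
- $F_{ik}$ is the integral of $d/a(t)$ over the level-$k$ moments at which $i$ is active.
- For $k<d$, we set $N_{ik}=F_{ik}-F_{i,k+1}$ and $D_k=\sum_i(N_{ik}-P_{ik})^+$.

We will repeatedly use the following observation.

> (∗) While bucket $k$ of buyer $i$ is not full, $F_{i,k+1}=0$, and $F_{ik}$ grows at rate at least $1$ at every level-$k$ moment with $i\in S(t)$.

Informally, $D_k$ measures how many level-$k$ predictions can still turn out wrong on a hard instance.

**Algorithm.** Let $\varepsilon>0$ be small in terms of $d$. Until Theorem 1, constants in $O(\cdot)$ depend only on $d$. Put $h_k=d(2d\Lambda)^{k-1}$ and define the cumulative *stakes*
$$K_1(t)=\varepsilon dT_1(t),\qquad K_{k+1}(t)=\Lambda\max_{\tau\le t}\bigl(K_k(\tau)-2\varepsilon h_kD_k(\tau)\bigr)\quad(1\le k\le d-2).$$

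By (∗), $D_k$ grows at rate at least $d-1$ at level-$k$ moments. It falls at rate at most $d$ at level-$(k+1)$ moments and is constant otherwise. By induction, $K_k$ grows only at level-$k$ moments, and at rate $K_k'\le\varepsilon h_k$.

---

**Algorithm 1.** At a moment of level $k$ with predicted buyer $p$:

*Stage 1 (bet).* If $k<d$, $p\ne0$ and bucket $k+1$ of $p$ is not full, sell to that bucket at rate $\gamma=(\Lambda-1)K_k'/\theta^{d-k}$. Otherwise let $\gamma=0$.

*Stage 2 (balance).* Sell the remaining rate $1-\gamma$ to bucket $k$ of the active buyers. If $\gamma>0$ and $d$ buyers are active, give $1/d$ to $p$ and $1/d-\gamma/(d-1)$ to each of the others. Otherwise split it equally.

---

All rates are piecewise constant with finitely many pieces. Since $\gamma=O(\varepsilon)$, an active buyer receives more in bucket $k$ than in bucket $k+1$. Hence each buyer's buckets become full in order.

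**Analysis.** Let $\ell_i$ be the final number of full buckets of buyer $i$, with $\ell_0=d$, and let $G_k=\theta^{d-k}\ge1/4$. Quantities without a time argument now denote final values.

Fix a feasible offline solution. We view it as a map $o(t)\in S(t)\cup\{0\}$ that gives buyer $i$ total duration $v_i\le B_i$. A level-$k$ moment is *tight* if one of the following holds:

- (a) $\ell_{o(t)}=k$, and $\ell_i\ge k$ for all $i\in S(t)$;
- (b) $\ell_{o(t)}=k-1$, there are $d$ active buyers, and $\ell_i\ge k$ for all other $i\in S(t)$.

The other sold moments are *loose*. Let $X$ be the duration of the loose moments plus $\sum_{i:\ell_i\ge1}(B_i-v_i)$, and let $E=X+\varepsilon\mathcal A$.

A moment of level $k<d$ is *won* if it is tight, $\ell_{p(t)}\le k$, and $\ell_i\ge k$ for all $i\in S(t)\setminus\{p(t)\}$. Let $W_k$ be the integral of $K_k'$ over the won moments.

**Lemma 2.** $\displaystyle \mathcal A-C(d)\sum_iv_i\ \ge\ \frac X{8d^2}+\sum_{k=1}^{d-1}(\Lambda W_k-K_k)$.

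*Proof.* Charge $G_k$ for each unit sold to a bucket of index $k$ that is eventually full, and let $\pi(t)$ be the charging rate. Since $G_k/d=G_k-G_{k-1}$, we have $\int\pi=\sum_iB_i(G_{\ell_i}-G_0)$.

Put $u(t)=G_{\ell_{o(t)}}-\pi(t)$. Write $C(d)=(G_{\ell_i}-G_0)+(1-G_{\ell_i})$ and note that $G_{\ell_{o(t)}}=1$ at unsold moments. This gives
$$\mathcal A-C(d)\sum_iv_i=\int_{\text{sold}}u(t)\,dt+\sum_i(B_i-v_i)(G_{\ell_i}-G_0).$$
In the last sum, $G_{\ell_i}-G_0\ge1/(4d)$ whenever $\ell_i\ge1$.

Consider a loose moment of level $k$, first without a bet.

- If $\ell_{o(t)}>k$, then $u\ge G_{k+1}-G_k$.
- If $\ell_{o(t)}=k$, a share of at least $1/d$ is uncharged, so $u\ge G_k/d$.
- If $\ell_{o(t)}=k-1$, a share of at least $1/(d-1)$ is uncharged, so $u\ge G_k/(d(d-1))$.

A bet raises $\pi$ by at most $\gamma$. Thus $u\ge1/(8d^2)$ at loose moments when $\varepsilon$ is small.

At a won moment, the bet is placed and is uncharged, and in case (b) we have $o(t)=p(t)$. Hence $u=\gamma G_k=(\Lambda-1)K_k'$.

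At any other tight moment, $u=0$ if there is no bet. With a bet,
$$u\ge\gamma G_k\Bigl(1-\frac1{d-1}\Bigr)-\gamma G_{k+1}=-\frac{2\gamma G_k}{d-1}=-K_k'.$$
Integrating these bounds proves the lemma. ∎

The next lemma says that when $X$ is small, the offline solution is nearly determined by quantities the algorithm knows. Let $Q_{ik}(\tau)$ be the duration of the tight level-$k$ moments before $\tau$ with $o(t)=i$.

**Lemma 3.** *For $1\le k<d$ and every time $\tau$,*
$$\sum_i\bigl(Q_{ik}(\tau)-N_{ik}(\tau)\bigr)^+=O(E).$$
*At the end, $\sum_i|Q_{ik}-N_{ik}|=O(E)$ and $K_1=\varepsilon\mathcal A/C(d)\pm O(\varepsilon E)$.*

*Proof.* This is a case analysis on $\ell_i$, given in Appendix A. ∎

**Lemma 4.** *Algorithm 1 is $\bigl(C(d)+(\Lambda^{d-1}-1)\varepsilon-O(\varepsilon^2)\bigr)$-consistent.*

*Proof.* We may assume that the prediction is feasible, and we take $o=p$. Every tight moment of level $k<d$ is then won, so $W_k\ge K_k-O(\varepsilon E)$.

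Moreover $P_{ik}\ge Q_{ik}$, so Lemma 3 gives $D_k=O(E)$ at the end. Hence $K_{k+1}\ge\Lambda K_k-O(\varepsilon E)$. By Lemmas 2 and 3,
$$\mathcal A-C(d)\mathcal P\ge\frac X{8d^2}+(\Lambda^{d-1}-1)\frac{\varepsilon\mathcal A}{C(d)}-O(\varepsilon X+\varepsilon^2\mathcal A).$$
For small $\varepsilon$, the terms in $X$ have a nonnegative sum. Dropping them and rearranging gives the claim. ∎

**Lemma 5.** *Algorithm 1 is $\bigl(C(d)-\varepsilon-O(\varepsilon^2)\bigr)$-robust.*

*Proof.* Let $o$ be optimal, and fix $k<d$ and a time $\tau$. A level-$k$ moment before $\tau$ that is not won is either loose or of one of two kinds.

In the first kind, some $i\in S(t)\setminus\{p(t)\}$ has $\ell_i=k-1$. By (∗), such a buyer accounts for duration at most $N_{ik}(\tau)-P_{ik}(\tau)$. The total is at most $D_k(\tau)$.

In the second kind, $\ell_{p(t)}>k$. Tight moments have $\ell_{o(t)}\le k$, so by Lemma 3 the duration of this kind is
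$$T_k(\tau)-\sum_{i:\ell_i\le k}P_{ik}(\tau)\le X+\sum_{i:\ell_i\le k}\bigl(Q_{ik}(\tau)-P_{ik}(\tau)\bigr)\le D_k(\tau)+O(E).$$

Since $K_k'\le\varepsilon h_k$, we obtain $W_k\ge K_k(\tau)-2\varepsilon h_kD_k(\tau)-O(\varepsilon E)$. Maximizing over $\tau$ gives $\Lambda W_k\ge K_{k+1}-O(\varepsilon E)$ for $k\le d-2$. The sum in Lemma 2 therefore telescopes to at least $-K_1-O(\varepsilon E)$, and
$$\mathcal A-C(d)\mathcal O\ge\frac X{8d^2}-\frac{\varepsilon\mathcal A}{C(d)}-O(\varepsilon X+\varepsilon^2\mathcal A).$$
We conclude as in Lemma 4. ∎

**Theorem 1.** *For fractional Online Bounded Allocation with any fixed degree bound $d\ge2$, the limit $\sigma_d$ exists and*
$$\Lambda^{d-1}-1\le\sigma_d\le\frac d2\cdot\frac{\mu^{d-1}-1}{\mu-1}.$$
*Both bounds equal $(e+O(1/d))(d/2)^{d-1}$ as $d\to\infty$.*

*Proof.* Algorithms can be averaged, so $c_d$ is concave. Lemma 1 and the algorithm of Buchbinder et al. give $c_d(0)=C(d)$. Hence the limit exists, and the bounds follow from Lemmas 1, 4 and 5. For the last claim, use $\Lambda=\frac d2(1+\frac1d)$ and $\mu=\frac d2(1+\frac1{d-1})$. ∎

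## 3. A Lower Bound and an Algorithm for Ad-Auctions

Recall that buyers may now bid different amounts for the same item. Throughout this section,
$$0<\eta\le10^{-4},\qquad s=\sqrt\eta,\qquad M=\min\{d,s^{-1/2}\}.$$
The notation is independent of Section 2.

**Instance.** Fix a $(1-\eta)$-consistent algorithm and write its robustness as $R=2s-\kappa\eta$. One buyer, the *sink*, has a budget so large that it never binds. The other buyers are *ordinary*.

Consider a sequence of items that are all predicted to the sink. Let $P$ be the sum of the sink's bids, let $P-L$ be the revenue from the sink, and let $f_i$ be the revenue from ordinary buyer $i$. Then
$$\sum_i\min\{f_i,\eta B_i\}+\eta P-L\ge0,\qquad P+\sum_if_i-R\,\mathcal O\ge0.\tag{2}$$
The second inequality follows from robustness. For the first, give each buyer with $f_i>\eta B_i$ a further private item of bid $B_i$, predicted to that buyer. The prediction remains feasible, and each such buyer pays at most $B_i$ in total. Consistency then gives the inequality.

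A *standard item of size $m$* is predicted to the sink, who bids $sm$. One ordinary buyer, its *owner*, bids $m$. It may also have *side bidders*, who all bid $rm$ for some *ratio* $r\in(0,1]$.

Each unit of revenue from a side bid of ratio $r$ creates *waste* $1/r-1$. On a sequence of standard items with total waste $W$,
$$L\ge s\Bigl(\sum_if_i+W\Bigr).\tag{3}$$
Call an ordinary buyer *complete* if it has never bid, or if it owns items of total size exactly its budget.

**Lemma 6.** *Consider standard items of total size $N$ and waste $W$, and let $E=(\kappa+1)\eta N-W$.*

1. *If all ordinary buyers are complete, then $E\ge0$. In particular, $\kappa\ge-1$.*
2. *Suppose all are complete except a buyer $x$ who owns nothing. If $x$ is a side bidder on a set of items of ratio $r$ and total size $B_x/r$, then*
$$f_x\ge\eta B_x\bigl(r(1-\kappa s)-s\bigr)-sE.$$

*Proof.* In the first case, put $f_x=0$. We have $P=sN$ and $\mathcal O\ge N$, so (2) gives
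$$\Gamma:=\eta N+f_x+\eta sN-L\ge0,\qquad\Psi:=sN+\sum_if_i-RN\ge0.$$
By (3), $\Gamma+s\Psi\le f_x+sE$. This proves the first claim, and a single item without side bidders gives $\kappa\ge-1$.

For the second claim, append one item for each item of the given set. If the original has size $m$, its owner bids $m$ on the new item, the sink bids $srm$, and the sink is predicted. The optimum can now give the originals to $x$, so $\mathcal O\ge N+B_x$.

Let $y$ be the revenue from the owners on the new items. Then $P$ rises by $sB_x$ and $L$ by at least $sry$. Applying (2) again,
$$\Gamma+\eta sB_x-sry\ge0,\qquad\Psi+sB_x+y-RB_x\ge0.$$
Add $sr$ times the second inequality to the first. Since $s(R-s)=\eta(1-\kappa s)$, we obtain
$$\eta B_x\bigl(r(1-\kappa s)-s\bigr)\le\Gamma+sr\Psi\le f_x+sE.\qquad∎$$

A side bidder of ratio $r$ must therefore pay about $\eta r$ of its budget. We now force this at many ratios for the same buyers.

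**Lemma 7.** $\kappa\ge\ln M-7$.

*Proof.* By Lemma 6, we may assume $M\ge36$ and $-1\le\kappa\le\ln M$. Let
$$K=\lfloor\sqrt M/3\rfloor\ge2,\qquad D=4K^2,\qquad r_k=k^2/K^2.$$
*Generation* $g=0,1,\dots,g^*$ consists of $D$ ordinary buyers of budget $2^g$. We choose $g^*$ below.

Round $g\ge1$ has steps $k=1,\dots,K$. Step $k$ releases standard items of ratio $r_k$ and total size $2^g/r_k$. Their side bidders are all buyers of generation $g$ not yet set aside. After the step, the side bidder $x_k$ who has paid least is set aside.

The owners in round $g$ come from generation $g-1$. Since $\sum_k2^g/r_k\le D2^{g-1}$, we can divide the items so that nobody owns more than its budget. Every item has at most $D+2\le d$ bidders.

Let $W_g$ be the waste in round $g$, and define
$$E_g=(\kappa+1)\eta D\sum_{g'=0}^{g}2^{g'}-\sum_{g'=1}^{g}W_{g'}.$$
After round $g$, the adversary could complete all buyers using items without side bidders. It could also complete all buyers except one $x_k$. As $\kappa+1\ge0$, Lemma 6 gives $E_g\ge0$ and
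$$f_{x_k}\ge\eta2^g\bigl(r_k(1-\kappa s)-s\bigr)-sE_g.\tag{4}$$

Let $Y_k$ be the revenue from side bids in the first $k$ steps of the round. The choice of $x_k$ gives $Y_k\ge(D-K)f_{x_k}$. Since $r_K=1$, summation by parts gives
$$W_g=\sum_{k<K}\Bigl(\frac1{r_k}-\frac1{r_{k+1}}\Bigr)Y_k.$$
The coefficients sum to less than $K^2$, and
$$H:=\sum_{k<K}\Bigl(1-\frac{r_k}{r_{k+1}}\Bigr)=\sum_{k=2}^K\Bigl(\frac2k-\frac1{k^2}\Bigr)\in[2\ln K-2,\ 2\ln K].$$
Put $e_g=E_g/(\eta D2^g)$. Substituting (4),
$$\frac{W_g}{\eta D2^g}\ge\Bigl(1-\frac1{4K}\Bigr)(1-\kappa s)H-sK^2-4sK^4e_g\ge\ln M-6-\frac{e_g}4.$$
The last step uses $2\ln K\ge\ln M-3.1$ and $H/(4K)\le0.2$. It also uses $\kappa sH\le0.1$, $sK^2\le0.1$ and $4sK^4\le1/4$, which follow from $s\le M^{-2}$.

By definition, $e_g=e_{g-1}/2+\kappa+1-W_g/(\eta D2^g)$. Hence
$$0\le e_g\le\tfrac23e_{g-1}+\tfrac43(\kappa+7-\ln M),\qquad e_0=\kappa+1.$$
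If $\kappa<\ln M-7$, this fails at some index $g^*$ that depends only on $\kappa$ and $M$. ∎

**Formulation.** For the algorithm, each item is sold continuously over one unit of time. Each budget is split into a *main account* of size $(1-\eta)B_i$ and a *reserve* of size $\eta B_i$. Put
$$\rho=s-\tfrac12\eta(3+\ln M).$$

At time $t$, let $b_i$ be the current bid of buyer $i$, replaced by $0$ if its main account is full. Let $m=\max_ib_i$, and call the first maximizer the *top bidder*. If $m=0$, the rest of the item is discarded. Otherwise let $\beta$ be the value of $b_i$ for the predicted buyer, or $0$ if there is none, and put
$$r_i=b_i/m,\qquad a=\beta/(\rho m).$$
Buyer $i$ is *eligible* if $r_i\ge\max\{1/d,\ a\sqrt s,\ a-1\}$.

For a finite union $J$ of time intervals, let $V(J)$ be the offline optimum on $J$ with bids $b_i(t)$ and budgets $B_i$. By linear programming duality,
$$V(J)=\min_{q\in[0,1]^n}\ \sum_iB_i(1-q_i)+\int_J\max_ib_i(t)q_i\,dt.\tag{5}$$
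It is standard that $V$ is submodular. To see this, take minimizers for $J$ and $J'$, and use their coordinatewise minimum for $J\cup J'$ and their maximum for $J\cap J'$.

**Algorithm.** Revenue in the reserves pays for deviations from the prediction. The *credit* of buyer $i$ is its reserve revenue minus the integral of $\beta$ over the moments at which Stage 1 below selects $i$. We write the credit as $\rho^2\omega_iB_i$.

---

**Algorithm 2.** At each moment with $m>0$:

*Stage 1.* If some eligible buyer has $\omega_i<r_i$, select the first such buyer. Sell at rate $1-2\rho$ to its reserve and at rate $2\rho$ to the top bidder's main account.

*Stage 2.* Otherwise, let $\lambda m$ be the right derivative of $V(\text{all Stage 2 moments so far})$, so that $0\le\lambda\le1$. Put $\xi=\rho\,(2\lambda-(1+s)a)^+$. Sell

- at rate $\xi$ to the top bidder's main account;
- at rate $1-\eta-\xi$ to the predicted buyer's main account, if $\beta>0$;
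- at rate $\rho^2r_i$ to the reserve of every buyer with $r_i<1/d$ and $\omega_i<1/d$.

---

The rate $\xi$ is the current doubt in the oracle. It is large when the optimum grows quickly compared with the predicted revenue.

**Analysis.** We prove feasibility, then consistency, then robustness.

**Lemma 8.** *Algorithm 2 is well defined and feasible.*

*Proof.* The reserve rates in Stage 2 sum to at most $\rho^2\le\eta$, so no item is oversold. Main accounts receive nothing once they are full.

Let $\psi(r)=1+\min\{1/r,M\}$. Eligibility implies $a/r_i\le\psi(r_i)$, and $\psi$ is nonincreasing. In Stage 1, each unit of reserve revenue therefore adds at least $1-\rho\psi(\omega_i)/(1-2\rho)>0$ to the credit. In Stage 2 it adds $1$. Since $\omega_i$ never exceeds $1$, the reserve revenue of $i$ is at most
$$\rho^2B_i\int_0^1\Bigl(1+\frac{\rho\psi(\omega)}{1-\rho(2+\psi(\omega))}\Bigr)d\omega.$$

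We have $\int_0^1\psi=2+\ln M$ and $\rho(2+\psi)\le3s+\sqrt s\le1.3\sqrt s$. Using $\sqrt s\le0.1$ and $M\le1/\sqrt s$, the integral is at most
$$1+s(1+1.5\sqrt s)(2+\ln M)\le1+y,\qquad\text{where }y=s(3+\ln M).$$
Finally, $\rho^2(1+y)=\eta(1-y/2)^2(1+y)\le\eta$, so the reserves are respected.

The bids $b_i(t)$ change finitely often. While they are fixed, each buyer reaches its Stage 1 or Stage 2 threshold at most once, and $V$ is piecewise linear with finitely many pieces. So the execution consists of finitely many intervals with constant rates. ∎

**Lemma 9.** *Algorithm 2 is $(1-\eta)$-consistent.*

*Proof.* Write $\int_1$ and $\int_2$ for integrals over the two stages, and let $\omega_i$ denote final values. A full main account contains at least $1-\eta$ times the predicted revenue from that buyer. All other buyers have their true bids throughout. Hence the main accounts contain at least
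$$(1-\eta)\mathcal P-\int_1\beta-\int_2\beta\xi.$$
The reserves contain $\int_1\beta+\rho^2\sum_i\omega_iB_i$. It therefore suffices to prove
$$\int_2\beta\xi\le\rho^2\sum_i\omega_iB_i.\tag{6}$$

Let $I=\{i:\omega_i\ge1/d\}$. Buyer $i$ is *covered* at time $t$ if $i\in I$ and $r_i(t)\le\omega_i$. Let $r^*(t)$ be the largest $r_i(t)$ among the uncovered buyers, or $0$ if there are none.

For $\tau\in(0,1)$, let $J$ consist of the Stage 2 moments with $\lambda>\max\{\tau,r^*\}$. Submodularity gives $\int_J\lambda m\le V(J)$. In (5), take $q_i=\tau/\max\{\tau,\omega_i\}$ for $i\in I$ and $q_i=1$ otherwise. Then $\max_ib_iq_i\le m\max\{\tau,r^*\}$, so
$$\int_2m\,\bigl(\lambda-\max\{\tau,r^*\}\bigr)^+\le\sum_{i\in I}B_i\Bigl(1-\frac{\tau}{\max\{\tau,\omega_i\}}\Bigr).$$
Multiplying by $2$ and integrating over $\tau\in(0,1)$ yields
$$\int_2m\,(\lambda^2-r^{*2})^+\le\sum_{i\in I}\omega_iB_i.\tag{7}$$

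At a Stage 2 moment,
$$\beta\xi=\rho^2m\,\bigl(\lambda^2-(a-\lambda)^2-sa^2\bigr)^+.$$
Every eligible buyer is covered at such a moment, so one of two cases holds.

- *Case 1: $r^*\le\max\{a\sqrt s,a-1\}$.* Since $\lambda\le1$, we have $r^{*2}\le sa^2+(a-\lambda)^2$. Thus $\beta\xi\le\rho^2m(\lambda^2-r^{*2})^+$.
- *Case 2: $0<r^*<1/d$.* An uncovered buyer attaining $r^*$ lies outside $I$, so its credit is growing at rate $\rho^2mr^{*2}$. Moreover, $\beta\xi\le\rho^2m(\lambda^2-r^{*2})^++\rho^2mr^{*2}$.

By (7), the credits in $I$ pay for the terms $\rho^2m(\lambda^2-r^{*2})^+$. The credits outside $I$ pay for the extra terms of Case 2. This proves (6). ∎

**Lemma 10.** *Algorithm 2 is $\bigl(2s-\eta(\ln M+13)\bigr)$-robust.*

*Proof.* Let $R'=2\rho(1-3s)$. The revenue rate in Stage 1 is at least $2\rho m\ge R'm$. In Stage 2 it is at least
$$(1-\eta-2s)(\beta+\xi m)\ge\frac{1-\eta-2s}{1+s}\,2\rho\lambda m\ge R'\lambda m.$$

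The buyers whose main accounts become full have total budget at most $\mathcal A/(1-\eta)$. From the other buyers, the optimum earns at most $\int_1m+\int_2\lambda m\le\mathcal A/R'$. Hence $\mathcal O\le\mathcal A/(1-\eta)+\mathcal A/R'$, and the robustness is at least
$$R'-\frac{R'^2}{1-\eta}\ge2\rho-6\eta-4\eta=2s-\eta(\ln M+13).\qquad∎$$

**Theorem 2.** *Consider fractional Online Ad-Auctions with at most $d$ bidders per item, where $2\le d\le\infty$. For $0<\eta\le10^{-4}$ and $M=\min\{d,\eta^{-1/4}\}$,*
$$2\sqrt\eta-\eta(\ln M+13)\le R_d(\eta)\le2\sqrt\eta-\eta(\ln M-7).$$
*In particular, $R_\infty(\eta)=2\sqrt\eta-\frac14\eta\ln(1/\eta)\pm O(\eta)$ as $\eta\to0$.*

*Proof.* Lemma 7 gives the right inequality. Lemmas 8, 9 and 10 give the left one. ∎

## 4. Conclusion

We determined how far the guarantees of Kevi and Nguyễn can be improved at one end of each trade-off. In Bounded Allocation, the marginal consistency bought by giving up robustness grows like $(d/2)^{d-1}$. In Ad-Auctions near perfect consistency, having $d$ bidders per item costs about $\eta\ln d$ in robustness, until $d$ reaches $\eta^{-1/4}$.

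Both results are asymptotic, and we have not optimized the constants. They leave open the exact value of $\sigma_d$, the range of $\varepsilon$ over which this rate persists, and the middle of both trade-off curves.

## References

- Y. Azar, I. R. Cohen and A. Roytman. Online lower bounds via duality. SODA 2017. arXiv:1604.01697.
- N. Buchbinder, K. Jain and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.
- D. Choo, B. Jin and Y. Shin. Learning-augmented online bipartite fractional matching. 2025. arXiv:2505.19252.
- B. Jin and W. Ma. Online bipartite matching with advice: tight robustness-consistency tradeoffs for the two-stage model. NeurIPS 2022. arXiv:2206.11397.
- R. M. Karp, U. V. Vazirani and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.
- E. Kevi and K. T. Nguyễn. Primal-dual algorithms with predictions for online bounded allocation and ad-auctions problems. ALT 2023. arXiv:2402.08701.
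- A. Lindermayr, N. Megow and L. Paul. Consistency–robustness tradeoffs for online bipartite allocation with multiple stages. 2026. arXiv:2609.15837.
- T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.
- M. Mahdian, H. Nazerzadeh and A. Saberi. Online optimization with uncertain information. ACM Transactions on Algorithms, 2012.
- A. Mehta, A. Saberi, U. Vazirani and V. Vazirani. AdWords and generalized online matching. Journal of the ACM, 2007.
- F. Spaeh and A. Ene. Online ad allocation with predictions. 2023. arXiv:2302.01827.

## Appendix A. Proof of Lemma 3

The rates of Algorithm 1 differ from an equal split by $2\gamma=O(\varepsilon)$ in total. So there are errors $e_i$ with $\sum_ie_i=O(\varepsilon\mathcal A)$ such that $F_{ik}$ is always within $e_i$ of $d$ times the content of bucket $k$ of buyer $i$. In particular, $F_{ik}\le B_i+e_i$, and $F_{ik}\ge B_i-e_i$ once the bucket is full.

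Let $X_i$ be the duration of the loose moments with $i\in S(t)$, so that $\sum_iX_i\le dX$. If $\ell_i=k-1$, then every tight level-$k$ moment with $i\in S(t)$ has type (b) and $o(t)=i$. Therefore
$$\ell_i=k-1\quad\Longrightarrow\quad Q_{ik}(\tau)\le F_{ik}(\tau)\le Q_{ik}(\tau)+dX_i.\tag{8}$$

We first bound $Q_{ik}(\tau)-N_{ik}(\tau)$.

- If bucket $k$ is not full at time $\tau$, it is at most $0$ by (∗).
- If the bucket is full and $\ell_i>k$, then $Q_{ik}=0$, so it is at most $2e_i$.
- If the bucket is full and $\ell_i=k$, apply (8) at level $k+1$ and use $Q_{ik}+Q_{i,k+1}\le B_i$. The difference is at most $e_i+dX_i$.

Summing over $i$ proves the first claim.

We next bound $N_{ik}-Q_{ik}$ at the end.

- If $\ell_i<k-1$, it is $0$.
- If $\ell_i=k-1$, it is at most $dX_i$ by (8).
- If $\ell_i>k$, it is at most $2e_i$.
- If $\ell_i=k$, then $i$ is interested in no unsold moment, so $v_i\le Q_{ik}+Q_{i,k+1}+X_i$. By (8) at level $k+1$, the difference is at most $(B_i-v_i)+e_i+X_i$.

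Together with the first claim, this gives $\sum_i|Q_{ik}-N_{ik}|=O(E)$.

Finally, $\sum_iN_{ik}=d(T_k-T_{k+1})$, and $\sum_iQ_{ik}$ is within $X$ of $T_k$. Hence $T_{k+1}=\theta T_k\pm O(E)$ for $k<d$, and
$$\mathcal A=\sum_{k=1}^dT_k=C(d)\,dT_1\pm O(E).$$
Since $K_1=\varepsilon dT_1$, the last claim follows. ∎
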